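# Uniform and optimal target error bounds for joint distribution optimal transport

Claude

*Autonomous unpublished manuscript*

## Abstract

Joint distribution optimal transport (JDOT) learns a predictor by minimizing a Wasserstein distance between labelled source data and self-labelled target data. Its justification, the bound of Courty, Flamary, Habrard and Rakotomamonjy, concerns a predictor fixed before the data are drawn. We prove a bound that holds simultaneously over an arbitrary hypothesis class, under weaker assumptions, for all sample sizes and with no dependence on the input dimension. We then determine how small its remainder can be. The answer depends on the multiple $\theta\ge0$ of the observed feature transport cost that is added to the objective. For kernel regression with $N$ samples per domain, the optimal remainder has exact order $(1+\theta)^{-1}N^{-1/4}+N^{-1/2}$. For classification with $q$ classes, the complexity of the hypothesis class must be paid for with labelled data when $\theta\le c\sqrt q$, and can be paid for entirely with unlabelled data when $\theta\ge Cq$.

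## 1 Introduction

A predictor is often deployed on data whose distribution differs from that of its training set. Unsupervised domain adaptation tries to compensate for this change using only unlabelled examples from the new domain. Optimal transport is well suited to the task, since it can compare distributions with different supports.

Courty and co-authors [1] proposed to transport features and labels together, with the missing target labels supplied by the predictor $f$. They bound the target error of $f$ by the empirical transport cost, a sampling term of order $N^{-1/2}$, and an adaptability term. An attractive feature of their result is that the reference labelling function needs a prescribed Lipschitz constant only along the optimal *population* plan, and only with high probability.

The result has two limitations. First, $f$ is fixed, so the learned predictor is not covered. Guarantees that account for the hypothesis class and the set of transport plans are left open in [1]. Second, the concentration inequality used in the proof requires $N\ge N_0\epsilon^{-(d'+2)}$, where $\epsilon$ is the deviation and $d'$ exceeds the dimension. At fixed confidence, this fails for $\epsilon\asymp N^{-1/2}$ and large $N$.

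Later work has extended the fixed-predictor bound to several sources [2], and has given information-theoretic [3] and PAC-Bayesian [4] variants. To our knowledge, no optimal uniform remainder was known under the assumption of [1].

**Contributions and outline.** After fixing the setting (Section 2), we prove a uniform, dimension-free bound (Section 3). The main idea is that the observed cost of transporting the *features* controls the complexity of the dual potentials of the *joint* problem, up to a factor that depends only on the labels. In Section 4 we show that the resulting trade-off is optimal up to universal constants for regression, with both finite and kernel classes, and we locate a transition at $\theta\asymp\sqrt q$ for classification. Proofs are in the appendices.

## 2 Optimal transport between joint distributions

Let $(\Omega,d)$ be a complete separable metric space, and let the label set $\mathcal C$ be a compact subset of a Euclidean space. The loss $\mathcal L$ is a pseudometric on $\mathcal C$ with $\mathcal L(y,y')\le k|y-y'|$. The source and target laws $\mathcal P_s,\mathcal P_t$ on $\Omega\times\mathcal C$ have feature marginals $\mu_s,\mu_t$ and define expected losses $\mathrm{err}_S,\mathrm{err}_T$.

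We observe independent i.i.d. samples of size $N_s$ from $\mathcal P_s$ and $N_t$ from $\mu_t$. Hats denote empirical measures, and
$$N=\min(N_s,N_t),\qquad \tau=(1/N_s+1/N_t)^{1/2}.$$
The letters $c,C$ and the symbols $\lesssim,\asymp$ refer to positive universal constants.

### 2.1 The joint loss and the feature shift

Fix $\alpha>0$, and assume that the cost
$$\mathcal D(x,y;x',y')=\alpha d(x,x')+\mathcal L(y,y')$$
is bounded by $\Delta$. Let $\mathcal P_t^f$ be the law of $(x,f(x))$ for $x\sim\mu_t$. Writing $W_\rho$ for the optimal transport cost with ground cost $\rho$, we set
$$W(f)=W_{\mathcal D}(\mathcal P_s,\mathcal P_t^f),\qquad \hat W(f)=W_{\mathcal D}(\hat{\mathcal P}_s,\hat{\mathcal P}_t^f),\qquad \hat S=W_{\alpha d}(\hat\mu_s,\hat\mu_t).$$
JDOT minimizes $\hat W$. The *feature shift* $\hat S$ is observable, does not depend on $f$, and satisfies $\hat S\le\hat W(f)$ for every $f$.

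### 2.2 Complexity measures

Let $\mathcal H$ be a class of measurable maps $\Omega\to\mathcal C$. For measurability, we assume that its elements are pointwise limits of sequences from a countable subclass. We use three quantities.

- The Gaussian complexity at the target sample size is $G=\frac1{N_t}\mathbb E\sup_{f\in\mathcal H}\sum_j\langle \mathbf g_j,f(x_j^t)\rangle$, with independent standard Gaussian vectors $\mathbf g_j$.
- The entropy $h(\epsilon)\in[0,\infty]$ is the logarithm of the least size of an $\epsilon$-net $\mathcal H_0\subset\mathcal H$ for the pseudometric $\int\mathcal L(f,f')\,d\mu_t$.
- The number $q(r)$ is the least size of an $r$-net of $(\mathcal C,\mathcal L)$.

**Relation to other bounds for JDOT.** Chen and Marchand [3] control an expected generalization gap by the mutual information between the predictor and both samples. For a finite class, their remainder is at most of order $\sqrt{\log|\mathcal H|/N}$. This corresponds to the endpoint $\theta=0$ of the trade-off below. Naram and co-authors [4] pay a complexity term only at the target sample size, but use globally Lipschitz classifiers, an additional source loss and a different adaptability term. A global Lipschitz condition applies to empirical plans as well as population plans. The assumption of [1] does not, and this is the difficulty we address.

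**Relation to empirical Wasserstein distances.** The upward bias of empirical transport costs and their concentration around the mean are well known [5, 6]. They account for the elementary part (i) of Theorem 3.1. Bounding transport costs through partitions is also classical, see [6]. Our Lemma A.3 is in the spirit of the chain rule of Maurer [7] and of Boedihardjo's analysis of max-sliced distances [8]. Here, however, we make no assumption on the covering numbers of $\Omega$: the observed shift takes their place.

## 3 A uniform bound on the target error

We start with the adaptability term.

**Definition (Transfer defect).** For a measurable $f:\Omega\to\mathcal C$, let
$$\Lambda(f)=\inf_{g,\Pi}\Big\{\mathrm{err}_S(g)+\mathrm{err}_T(g)+\int\big(\mathcal L(g(x_s),g(x_t))-\alpha d(x_s,x_t)\big)_+\,d\Pi\Big\},$$
where $g:\Omega\to\mathcal C$ is measurable and $\Pi$ is an optimal plan for $W(f)$.

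This relaxes the *probabilistic transfer Lipschitzness* of [1]. There, a function $f^*$ of oscillation at most $M$ satisfies $|f^*(x_s)-f^*(x_t)|\le\lambda d(x_s,x_t)$, except with probability at most $\phi(\lambda)$ under the optimal plan. For $\alpha=k\lambda$, taking $g=f^*$ gives
$$\Lambda(f)\le \mathrm{err}_S(f^*)+\mathrm{err}_T(f^*)+kM\phi(\lambda).\tag{1}$$
We do not need $f^*$ to be Lipschitz or to belong to $\mathcal H$.

For an integer $J\ge0$, put
$$r_i=2^{-i}\Delta,\qquad I_J=\sum_{i=1}^J\sqrt{q(r_i)},\qquad I'_J=\sum_{i=1}^Jr_i\sqrt{q(r_i)}.$$

**Theorem 3.1.** *Let $N_s,N_t\ge1$ and $0<\delta\le1/2$. For each of the choices of $R$ below, with probability at least $1-\delta$,*
$$\mathrm{err}_T(f)\le\hat W(f)+\Lambda(f)+R\qquad\text{for all }f\in\mathcal H.$$

*(i) If $\mathcal H$ is finite, $R=\Delta\tau\sqrt{\tfrac12\log(|\mathcal H|/\delta)}$.*

*(ii) For any $\mathcal H$, any $\epsilon\ge0$ and any integer $J\ge0$,*
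$$R=C\left[\epsilon+r_J\min\Big\{1,\sqrt{\frac{h(\epsilon)}N}\Big\}+I_J\hat S+kG+(\Delta+I'_J)\sqrt{\frac{\log(1/\delta)}N}\right].$$

*(iii) For any $\mathcal H$, if $\mathcal C$ has $q$ elements,*
$$R=C\left[q\hat S+kG+q\Delta\sqrt{\frac{\log(1/\delta)}N}\right].$$

The proof is in Appendix A. By (1), part (i) applied to a single hypothesis gives the inequality of [1, Theorem 3.1], with the explicit constant $c'=4/\Delta^2$ and no condition on the sample sizes.

Parts (ii) and (iii) are the main results. At $J=0$, the term in $\hat S$ is absent from (ii). Each increase of $J$ halves the entropy term, and the price is a multiple of $\hat S$ that depends only on the label space. In (iii) the entropy term has disappeared, so $\mathcal H$ enters only at the size of the *unlabelled* sample. The dimension of $\Omega$ may affect the observed values of $\hat W$ and $\hat S$, but it requires no further correction.

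## 4 Learning with the bound

Fix $\theta\ge0$ and consider guarantees of the form
$$\mathrm{err}_T(f)\le\hat W(f)+\theta\hat S+\Lambda(f)+R\qquad\text{for all }f\in\mathcal H,\tag{2}$$
with $R$ deterministic. The case $\theta=0$ is the uniform version of the bound of [1]. Adding $\theta\hat S$ leaves the minimizers of JDOT unchanged and multiplies its objective by at most $1+\theta$. Moreover, every empirical plan $\gamma$ satisfies
$$\hat W(f)+\theta\hat S\le\sum_{i,j}\gamma_{ij}\big[(1+\theta)\alpha d(x_i^s,x_j^t)+\mathcal L(y_i^s,f(x_j^t))\big].$$
Thus (2) covers all pairs $(f,\gamma)$ at once, including regularized plans and the iterates of an alternating solver.

In this section $\alpha d\le2$ and $\mathcal L\le1$, so we take $\Delta=3$. We assume that $N$ exceeds a universal constant. For a family of problems $(\Omega,d,\alpha,\mathcal P_s,\mathcal P_t,\mathcal H)$, the **optimal remainder** $R^*(\theta)$ is the infimum of the numbers $R$ for which (2) holds with probability at least $3/4$ in every problem of the family.

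**Regression.** Take $\mathcal C=[0,1]$ with the absolute loss. A *kernel class* consists of the maps $x\mapsto\langle\mathbf w,\Phi(x)\rangle$ with $\|\mathbf w\|\le2$, clipped to $[0,1]$. Here $\Phi$ is any measurable map into a separable Hilbert space with $\|\Phi\|\le2$.

**Theorem 4.1.** *Let $\theta\ge0$.*

*(a) For regression problems with $\log|\mathcal H|\le V$, where $V\ge1$,*
$$R^*(\theta)\asymp\frac1{(1+\theta)^2}\min\Big\{1,\sqrt{\frac V{N_s}}\Big\}+\min\Big\{1,\sqrt{\frac V{N_t}}\Big\}+\frac1{\sqrt{N_s}}.$$

*(b) For regression problems with kernel classes,*
$$R^*(\theta)\asymp\frac1{(1+\theta)N^{1/4}}+\frac1{\sqrt N}.$$

Kernel classes have Rademacher complexity $O(N^{-1/2})$. Hence the natural uniform extension of [1], obtained by adding a Rademacher term, is false: the correct remainder at $\theta=0$ is $N^{-1/4}$.

**Classification.** Let $\mathcal C$ be the standard basis of $\mathbb R^q$, $q\ge2$, with the 0–1 loss.

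**Theorem 4.2.** *For classification problems with $\log|\mathcal H|\le V$, where $Cq\le V\le N$,*
$$R^*(\theta)\asymp\sqrt{V/N}\qquad\text{if }0\le\theta\le c\sqrt q,$$
*whereas for all $\theta\ge0$,*
$$R^*(\theta)\lesssim e^{-c\theta/\sqrt q}\sqrt{V/N_s}+\sqrt{V/N_t}+\sqrt{q/N_s}.$$

When unlabelled data are plentiful, there is therefore a transition at $\theta\asymp\sqrt q$. Below it, the complexity of $\mathcal H$ is fully charged to the labelled sample. Above it, this charge decays exponentially, and Theorem 3.1(iii) removes it once $\theta\ge Cq$.

All our lower bounds use finite subsets of Euclidean space, $\mathcal P_s=\mathcal P_t$, a function $f^*\in\mathcal H$ with zero error, and a unique optimal plan for which $\phi\equiv0$. They therefore remain valid if $\Lambda(f)$ is replaced by the right side of (1).

## 5 Discussion and conclusion

We have given a guarantee for the predictor that JDOT learns, under a relaxation of the original transfer assumption, and have shown that its remainder is optimal for the regression families considered. The lower bounds are worst-case statements, in which the input dimension grows with $N$ and the kernel is not tied to the ground metric. We have not optimized the constants.

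Two questions remain. One is whether $\theta\asymp\sqrt q$, rather than $\theta\asymp q$, suffices to remove the labelled complexity term entirely. The other is to treat squared costs, which lack the triangle inequality.

## Appendix A. Proof of Theorem 3.1

The standard results we use are stated in Appendix C. In this appendix, distances on $\Omega$ are measured with $\bar d=\alpha d$. The $\varepsilon_j$ are independent random signs, and the $g_j$ are independent standard Gaussians. For $x_1,\dots,x_n\in\Omega$ and $r>0$, define
$$\mathrm{Rad}_r=\mathbb E_\varepsilon\sup\Big\{\sum_j\varepsilon_jv(x_j):\ v\text{ is 1-Lipschitz},\ |v|\le r/2\Big\}.$$

### A.1 The feature shift controls partitions

**Lemma A.1.** *The indices $1,\dots,n$ can be partitioned into cells, each lying in a ball of radius $r$, whose sizes $n_a$ satisfy $r\sum_a\sqrt{n_a}\le C\,\mathrm{Rad}_r$.*

*Proof.* Put $\rho=r/4$ and $m_j(t)=\#\{l:\bar d(x_j,x_l)\le t\}\ge1$.

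*Step 1: separated balls.* Suppose that $t\le\rho$ and that the points indexed by a set $Z$ are at pairwise distances greater than $4t$. We claim that
$$t\sum_{a\in Z}\sqrt{m_a(t)}\le\sqrt2\,\mathrm{Rad}_r.\tag{3}$$
The functions $v_a=(2t-\bar d(\cdot,x_a))_+$ have disjoint supports. If $v_a(x)>0$ and $v_{a'}(x')>0$ with $a\ne a'$, then $v_a(x)+v_{a'}(x')\le\bar d(x,x')$. So every signed sum of the $v_a$ is 1-Lipschitz and bounded by $r/2$. Choosing the best signs gives
$$\mathrm{Rad}_r\ge\sum_a\mathbb E\Big|\sum_j\varepsilon_jv_a(x_j)\Big|.$$
Since $v_a\ge t$ on the ball of radius $t$ around $x_a$, Khintchine's inequality yields (3).

*Step 2: a doubling scale for each point.* We show that
$$\rho\sum_jm_j(\rho)^{-1/2}\le256\sqrt2\,\mathrm{Rad}_r.\tag{4}$$
Let $\rho_i=8^{-i}\rho$. For each $j$, choose $i(j)\ge0$ maximizing $16^{-i}m_j(\rho_i)^{-1/2}$, a positive sequence that tends to zero. Comparing $i=i(j)$ with $0$ and with $i+1$ gives
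$$m_j(\rho)^{-1/2}\le16^{-i}m_j(\rho_i)^{-1/2},\qquad m_j(\rho_i)\le256\,m_j(\rho_{i+1}).$$

Let $A_i=\{j:i(j)=i\}$. Take a maximal $Z_i\subset A_i$ with pairwise distances greater than $\rho_i/2=4\rho_{i+1}$. Split $A_i$ into groups $E_a$, $a\in Z_i$, each within distance $\rho_i/2$ of $x_a$. Then $m_j(\rho_i)\ge|E_a|$ for $j\in E_a$, and $|E_a|\le m_a(\rho_i)\le256\,m_a(\rho_{i+1})$. By (3),
$$\sum_{j\in A_i}m_j(\rho_i)^{-1/2}\le\sum_{a\in Z_i}\sqrt{|E_a|}\le\frac{16\sqrt2}{\rho_{i+1}}\,\mathrm{Rad}_r.$$
Multiplying by $16^{-i}\rho$ and summing over $i$ proves (4).

*Step 3: the partition.* Scan the indices in decreasing order of $m_j(\rho)$. Retain an index if its distance to all those already retained exceeds $4\rho$, and call the retained set $Z$.

Put every index within distance $\rho$ of some $a\in Z$ in the cell of $a$. Any other index $j$ is within distance $4\rho=r$ of some $a\in Z$ with $m_a(\rho)\ge m_j(\rho)$, and we put it in that cell. Since $n_a\ge m_a(\rho)$,
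$$\sqrt{n_a}\le\frac{n_a}{\sqrt{m_a(\rho)}}\le\sqrt{m_a(\rho)}+\sum_{j\text{ in cell }a}m_j(\rho)^{-1/2}.$$
Sum over $a$ and apply (3) and (4). ∎

Let $\hat S(r)=W_{\min(\bar d,r)}(\hat\mu_s,\hat\mu_t)$, so that $\hat S(r)\le\hat S(\Delta)=\hat S$.

**Lemma A.2.** *If $x_1,\dots,x_n$ are the features of either sample, then*
$$\frac1n\mathbb E\,\mathrm{Rad}_r\le2\,\mathbb E\hat S(r)+\frac r{\sqrt n}.$$

*Proof.* Let $\hat\mu$ be the empirical measure of these points, and let $\hat\mu'$ be that of an independent copy $(x'_j)$. Centering $v$ changes the expected supremum by at most $r\sqrt n/2$. By Jensen's inequality and symmetry,
$$\frac1n\mathbb E\,\mathrm{Rad}_r-\frac r{\sqrt n}\le\frac1n\mathbb E\sup_v\sum_j\varepsilon_j\big(v(x_j)-v(x'_j)\big)=\mathbb E\sup_v\int v\,d(\hat\mu-\hat\mu').$$
Each $v$ is 1-Lipschitz for $\min(\bar d,r)$, so the right side is at most $\mathbb EW_{\min(\bar d,r)}(\hat\mu,\hat\mu')$. Apply the triangle inequality through the empirical measure of the other domain. ∎

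### A.2 A chain rule for the potentials

Let $\mathcal U$ be the set of functions $u:\Omega\times\mathcal C\to[0,\Delta]$ that are 1-Lipschitz for $\mathcal D$.

**Lemma A.3.** *Fix $x_1,\dots,x_n$ and $F\subset\mathcal C^n$. Let $T$ be a nonempty set of vectors of the form $(u(x_j,y_j))_{j\le n}$, with $u\in\mathcal U$ and $y\in F$. For every $J\ge0$,*
$$\mathbb E\sup_{t\in T}\sum_jg_jt_j\lesssim k\,\mathbb E\sup_{y\in F}\sum_j\langle\mathbf g_j,y_j\rangle+\sum_{i=1}^J\sqrt{q(r_i)}\,\mathrm{Rad}_{r_i}+nr_J\min\Big\{1,\sqrt{\frac{\log|T|}n}\Big\}.$$

*Proof.* For $1\le i\le J$, take the partition of Lemma A.1 at radius $r_i$, with centers $z_{ia}$ and sizes $n_{ia}$. Take also an $r_i$-net $Y_i$ of $\mathcal C$ of size $q(r_i)$. Give each $u$ the *colour*
$$\chi_{ia}(u)=\big(\lfloor u(z_{ia},y)/r_i\rfloor\bmod13\big)_{y\in Y_i},$$
which has at most $13^{q(r_i)}$ possible values.

For $u,u'\in\mathcal U$, let $e_j=\max_y|u(x_j,y)-u'(x_j,y)|\le\Delta$. If $e_j>5r_J$, then $e_j\in(5r_i,10r_i]$ for some $1\le i\le J$. Let $a$ be the cell of $j$ at that level. The Lipschitz property gives
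$$r_i<e_j-4r_i\le\max_{y\in Y_i}|u(z_{ia},y)-u'(z_{ia},y)|\le e_j+2r_i\le12r_i.$$
Two of the corresponding integer parts then differ by a number between 1 and 12, so $\chi_{ia}(u)\ne\chi_{ia}(u')$.

If $t,t'\in T$ are represented by $(u,y)$ and $(u',y')$, then $|t_j-t'_j|\le e_j+k|y_j-y_j'|$. Consequently
$$|t-t'|^2\le50nr_J^2+2k^2\sum_j|y_j-y_j'|^2+200\sum_{i,a}r_i^2n_{ia}\mathbf 1\{\chi_{ia}(u)\ne\chi_{ia}(u')\}.\tag{5}$$

Let $T_0\subset T$ be maximal with pairwise distances greater than $10r_J\sqrt n$. This set is finite. Fix a representation $(u,y)$ of each $t\in T_0$, and define
$$X_t=2k\sum_j\langle\mathbf g_j,y_j\rangle+15\sum_{i,a}r_i\sqrt{n_{ia}}\;g_{i,a,\chi_{ia}(u)},$$
with all Gaussians independent and standard.

For distinct $t,t'\in T_0$, the first term on the right of (5) is at most $|t-t'|^2/2$. Absorbing it shows that $|t-t'|^2\le\mathbb E(X_t-X_{t'})^2$. The Sudakov–Fernique and maximal inequalities give
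$$\mathbb E\max_{t\in T_0}\sum_jg_jt_j\le2k\,\mathbb E\sup_{y\in F}\sum_j\langle\mathbf g_j,y_j\rangle+15\sum_i\sqrt{2q(r_i)\log13}\;r_i\sum_a\sqrt{n_{ia}}.$$
Lemma A.1 bounds the last sum.

Finally, each $t\in T$ is within $10r_J\sqrt n$ of $T_0$. By Cauchy–Schwarz and the maximal inequality, passing from $T_0$ to $T$ costs at most $10r_J\sqrt n\min\{\sqrt n,\sqrt{2\log|T|}\}$. ∎

### A.3 Conclusion of the proof

**The population bound.** This step follows the argument of [1]. For any $g$ and any optimal plan $\Pi$, the triangle inequality gives
$$\mathrm{err}_T(f)\le\mathrm{err}_T(g)+\int\big[\mathcal L(g(x_t),g(x_s))+\mathcal L(g(x_s),y_s)+\mathcal L(y_s,f(x_t))\big]\,d\Pi.$$
Bound the first integrand using $\mathcal L\le\alpha d+(\mathcal L-\alpha d)_+$. This yields $\mathrm{err}_T(f)\le W(f)+\Lambda(f)$, so it remains to bound
$$\Gamma=\sup_{f\in\mathcal H}\big(W(f)-\hat W(f)\big).$$

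Coupling each target point with itself shows that
$$|W(f)-W(f')|\le\int\mathcal L(f,f')\,d\mu_t,\qquad|\hat W(f)-\hat W(f')|\le\int\mathcal L(f,f')\,d\hat\mu_t.\tag{6}$$
In particular, we may restrict $\mathcal H$ to a countable dense subclass, enlarged by any finite net we use.

For each $f$, choose a deterministic $u_f\in\mathcal U$ with $W(f)=\int u_f\,d(\mathcal P_t^f-\mathcal P_s)$. This potential is feasible for the empirical problem, so
$$W(f)-\hat W(f)\le\int u_f\,d(\mathcal P_t^f-\hat{\mathcal P}_t^f)+\int u_f\,d(\hat{\mathcal P}_s-\mathcal P_s).\tag{7}$$

**Part (i).** The right side of (7) is centered. Replacing one observation changes it by at most $\Delta/N_s$ or $\Delta/N_t$. Apply McDiarmid's inequality and a union bound.

**Part (ii).** Let $\mathcal H_0$ be a smallest $\epsilon$-net, or $\mathcal H_0=\mathcal H$ if $h(\epsilon)=\infty$. By (6),
$$\Gamma\le\sup_{f\in\mathcal H_0}\big(W(f)-\hat W(f)\big)+2\epsilon+\sup_{f,f'\in\mathcal H}\int\mathcal L(f,f')\,d(\hat\mu_t-\mu_t).$$
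The loss is $\sqrt2k$-Lipschitz on $\mathcal C^2$. By symmetrization and Sudakov–Fernique, the last term has expectation at most $CkG$.

For the first term, symmetrize the two integrals in (7) separately. Then apply Lemma A.3 conditionally on the data, with $\log|T|\le h(\epsilon)$. On the target side, take $F=\{(f(x_j^t))_j:f\in\mathcal H\}$. On the source side, $F$ is the single vector of observed labels, so its Gaussian term vanishes. With Lemma A.2, we obtain
$$\mathbb E\Gamma\lesssim\epsilon+r_J\min\Big\{1,\sqrt{\frac{h(\epsilon)}N}\Big\}+kG+\mathbb EZ+\frac{I'_J}{\sqrt N},\qquad Z=\sum_{i=1}^J\sqrt{q(r_i)}\,\hat S(r_i).$$

Replacing one observation in a sample of size $n$ changes $\Gamma$ by at most $\Delta/n$, and $Z$ by at most $I'_J/n$. Hence, with probability at least $1-\delta$,
$$\Gamma\le\mathbb E\Gamma+\Delta\sqrt{\log(2/\delta)/N},\qquad\mathbb EZ\le Z+I'_J\sqrt{\log(2/\delta)/N}.$$
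Since $Z\le I_J\hat S$, part (ii) follows.

**Part (iii).** Write $y_j^f=f(x_j)$ on the target sample, and $y_j^f=y_j^s$ on the source sample. The increments of $\psi_j(f)=u_f(x_j,y_j^f)$ are dominated by the Euclidean increments of
$$\varphi_j(f)=\sqrt2\,\Big(\big(u_f(x_j,y)-\Delta/2\big)_{y\in\mathcal C},\ ky_j^f\Big).$$
Vector contraction and the comparison of signs with Gaussians give
$$\mathbb E_\varepsilon\sup_f\sum_j\varepsilon_j\psi_j(f)\le2q\,\mathrm{Rad}_\Delta+Ck\,\mathbb E_{\mathbf g}\sup_f\sum_j\langle\mathbf g_j,y_j^f\rangle.$$
The last term again vanishes on the source side. By (7), symmetrization and Lemma A.2,
$$\mathbb E\Gamma\lesssim q\,\mathbb E\hat S+kG+q\Delta/\sqrt N.$$
Applying McDiarmid's inequality to $\Gamma$ and $\hat S$ finishes the proof. ∎

## Appendix B. Proof of Theorems 4.1 and 4.2

### B.1 Upper bounds

We use Theorem 3.1(ii) with $\delta=1/4$, and denote its constant by $C_1$.

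In regression $q(r_i)\le2^i$, so $I_J\le4(2^{J/2}-1)$ and $I'_J\le8$. Take the largest $J\ge0$ with $4C_1(2^{J/2}-1)\le\theta$. Then $r_J\lesssim(1+\theta)^{-2}$.

For a finite class, take $\epsilon=0$ and use $h(0)\le V$ and $G\le\min\{1,\sqrt{2V/N_t}\}$. This gives the upper bound in Theorem 4.1(a).

For a kernel class, Sudakov–Fernique and Cauchy–Schwarz bound the empirical Gaussian complexity on any $n$ points by $4/\sqrt n$. By the law of large numbers, a finite $\epsilon$-separated family in $L^1(\mu_t)$ is $\epsilon/2$-separated in empirical $L^2$ on some large sample. Sudakov's minoration therefore gives $h(\epsilon)\lesssim\epsilon^{-2}$. Taking $\epsilon=\sqrt{r_J}\,N^{-1/4}$ proves the upper bound in Theorem 4.1(b).

In classification $I_J\le J\sqrt q$, $I'_J\le3\sqrt q$ and $G\le\sqrt{2V/N_t}$. Taking $\epsilon=0$ and $J=\lfloor\theta/(C_1\sqrt q)\rfloor$ gives both upper bounds in Theorem 4.2.

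### B.2 Two elementary lower bounds

In all the examples below, $\alpha=1$, $\Omega$ is finite, and $\mathcal P_s=\mathcal P_t$ is the law of $(x,f^*(x))$ for uniform $x$. The *diagonal plan* couples each $x$ with itself. Whenever it is the unique optimal plan, both sides of (1) vanish with $\phi\equiv0$. The parameter $\zeta>0$ is taken sufficiently small after all the others have been fixed.

**The term $N^{-1/2}$.** Take three points at mutual distance $\zeta$, with $f^*=(0,0,1)$, $f=(0,1,1)$ and $\mathcal H=\{f^*,f\}$. Every plan has label cost at least $1/3=\mathrm{err}_T(f)$, so the diagonal plan is the unique optimum. Moreover,
$$\hat S\le\zeta,\qquad\hat W(f)\le\zeta+|1/3+X|,\qquad X=\hat\mu_t(f=1)-\hat\mu_s(f^*=1)-1/3.$$
The variable $X$ is a sum of independent centered terms bounded by $1/N$, and has variance $2\tau^2/9$. By the central limit theorem, $\Pr(-1/3\le X\le-\tau/10)\ge1/3$ once $N$ exceeds a universal constant.

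The class $\mathcal H$ lies in the kernel class with $\Phi=(f^*,f)$. Hence, in both regression families,
$$R^*(\theta)\gtrsim N^{-1/2}.\tag{8}$$

**A moment estimate.** Let $X$ be a sum of independent centered variables bounded by $\kappa$, with variance $v\ge\kappa^2/2$. Then $\mathbb EX^4\le3v^2+\kappa^2v\le5v^2$, and Hölder's inequality gives
$$\mathbb E|X|\ge v^{3/2}/(\mathbb EX^4)^{1/2}\ge\sqrt{v/5}.\tag{9}$$

**The target complexity term.** Take $n=\lfloor\min(V,N_t)\rfloor$ points at mutual distance $\zeta$, with $f^*=0$ and $\mathcal H=\{0,1\}^\Omega$. All plans have the same label cost, so the diagonal plan is again the unique optimum. We have $\hat S\le\zeta$ and
$$\max_f\big(\mathrm{err}_T(f)-\hat W(f)\big)\ge\mathrm{TV}(\mu_t,\hat\mu_t)-\zeta.$$
If $n\ge256$, (9) bounds the mean of this total variation below by $\sqrt{n/N_t}/8$. By McDiarmid's inequality, it exceeds $\sqrt{n/N_t}/16$ with probability at least $1/2$. If $n<256$, we use (8) instead. In both cases,
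$$R^*(\theta)\gtrsim\min\{1,\sqrt{V/N_t}\}.\tag{10}$$

### B.3 The main construction

For an integer $p\ge1$, set
$$(b,\omega)=\begin{cases}(1/(3p),\,1)&\text{in regression},\\(1,\,\sqrt p)&\text{in classification with }q\ge2p.\end{cases}$$
Let $c_0=2^{-43}$ and $C_0=2^{20}$.

**Proposition B.1.** *Let $n=Kp$ with $K$ a positive integer, and suppose that*
$$\theta\le\sqrt p/48,\qquad C_0\omega^2/b^2\le n\le c_0N.$$
*There is a problem with $|\mathcal H|=2^n+1$ in which, with probability at least $1/2$, some $f\in\mathcal H$ has the diagonal plan as its unique optimal population plan and satisfies*
$$\mathrm{err}_T(f)-\hat W(f)-\theta\hat S\ge b\tau\sqrt n/128.$$
*In regression, if also $n\le2^{-22}\sqrt N/b$, then $\mathcal H$ is contained in a kernel class.*

*Proof.* **Construction.** Define
$$\nu=\Big\lfloor\frac{2^{-21}}{\tau\sqrt n}\Big\rfloor\ge1,\qquad\ell=2^{15}\nu,\qquad\eta=\frac\tau{\sqrt n},\qquad\beta=\frac1{n\ell}\ge64\eta.$$
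Let $\Omega=[K]\times[p]\times[\ell]$. We say that $(a,w,i)$ belongs to *cluster* $a$ and to *block* $B=(a,w)$. Distinct points are at distance $\zeta$ within a cluster and $3b/2$ across clusters. This metric is Euclidean: using orthonormal vectors, send a point $x$ of cluster $a$ to
$$\frac{\zeta}{\sqrt2}\,e_x+\sqrt{\frac{9b^2/4-\zeta^2}2}\;e_a.$$

Labels are written $(w,\xi)$. In regression this means the number $3(w-1)b+\xi$, with $\xi\in[0,b]$. In classification, $\xi\in\{0,1\}$ and the pairs $(w,\xi)$ are $2p$ distinct classes. In both cases the loss is $|\xi-\xi'|$ when $w=w'$, and is at least $b$ otherwise.

Define $\xi_0,\dots,\xi_{\ell+1}$ as follows. For $i\le\ell-\nu$, let $\xi_i=0$. For larger $i$, let $\xi_i=b\min\{1,(i-\ell+\nu)/\nu\}$ in regression and $\xi_i=b$ in classification. The sequence is nondecreasing, with $\xi_0=\xi_1=0$ and $\xi_\ell=\xi_{\ell+1}=b$.

The class $\mathcal H$ consists of
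$$f^*(a,w,i)=(w,\xi_i),\qquad f_\sigma(a,w,i)=(w,\xi_{i+\sigma_B})\quad\text{for }\sigma\in\{\pm1\}^n.$$
By telescoping, $\mathrm{err}_T(f_\sigma)=b/\ell=nb\beta$.

**The population plan.** At a point of block $B=(a,w)$ carrying the label $(w,\xi)$, set $u=\sigma_B(\xi-b/2)$. Consider a source atom $z$ and an atom $z'$ of $\mathcal P_t^{f_\sigma}$.

- If their features coincide, then $u(z')-u(z)=\mathcal D(z;z')$.
- If their features differ but lie in one cluster, then $u(z')-u(z)$ is at most the label loss, which is less than $\mathcal D(z;z')$.
- If they lie in different clusters, then $u(z')-u(z)\le b<\mathcal D(z;z')$.

The integral of $u(z')-u(z)$ is the same under every plan. Hence the diagonal plan is the unique optimum.

**The empirical cost.** Put $M_B=\hat\mu_t(B)-\hat\mu_s(B)$ and
$$F_B^\pm(\xi)=\hat\mu_t\{(a,w,i)\in B:\xi_{i\pm1}\le\xi\}-\hat\mu_s\{(a,w,i)\in B:\xi_i\le\xi\}.$$
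Let $E_0$ be the $\mathcal L$-transport cost between the images of $\hat\mu_s$ and $\hat\mu_t$ under $(a,w,i)\mapsto(w,b)$. We claim that
$$\hat W(f_\sigma)\le2\zeta+E_0+\sum_B\Big[\int_0^b|F_B^{\sigma_B}|+\frac{3b}4|M_B|\Big].\tag{11}$$

To see this, take any $u\in\mathcal U$ and fix a point $x_a$ in each cluster. Replacing every feature by its $x_a$ changes the dual objective by at most $2\zeta$. The function $u_B(\xi)=u(x_a,(w,\xi))$, interpolated linearly in classification, is 1-Lipschitz on $[0,b]$. Integrating by parts, the contribution of block $B$ is
$$u_B(b)M_B-\int_0^bu_B'F_B^{\sigma_B}.$$
For fixed $w$, the numbers $u_{(a,w)}(b)$ lie within $3b/4$ of
$$v(w)=\tfrac12\big(\max_au_{(a,w)}(b)+\min_au_{(a,w)}(b)\big).$$
This is a 1-Lipschitz function of the label $(w,b)$, so $\sum_Bv(w)M_B\le E_0$. This proves (11).

**Choosing the signs.** For $0\le\xi<b$, the variable $F_B^\pm(\xi)$ has mean $\mp\beta$ and variance at most $\eta^2$. Let $X_B^\pm=F_B^\pm\pm\beta$ be its centered version. The inequality $|z|\le(z^2+\beta^2)/(2\beta)$ gives
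$$|F_B^\pm|\le\beta\mp X_B^\pm+(X_B^\pm)^2/(2\beta).$$
Furthermore, $\int_0^bX_B^\pm=bM_B-E_B^\pm$, where $E_B^\pm$ is the centered version of
$$\int_B\xi_{i\pm1}\,d\hat\mu_t-\int_B\xi_i\,d\hat\mu_s.$$
These integrands vanish outside a fraction $(\nu+1)/\ell\le2^{-14}$ of the block. Bounding the variance gives $\mathbb E|E_B^\pm|\le b\eta/128$. Also, $M_B$ has variance $\eta^2(1-1/n)\ge\eta^2/2$, so (9) gives $\mathbb E|M_B|\ge\eta/4$.

Choose $\sigma_B$ to be the sign of $M_B$, with ties broken arbitrarily. Since this choice depends on the data, we bound each error term by its sum over both signs:
$$\mathbb E\Big[\int_0^b|F_B^{\sigma_B}|+\frac{3b}4|M_B|\Big]\le b\beta-\frac b4\mathbb E|M_B|+\frac{b\eta}{64}+\frac{b\eta^2}\beta\le b\beta-\frac{b\eta}{32}.\tag{12}$$

**The remaining terms.** In regression, $E_0$ is the integral over $[0,1]$ of the absolute difference between two empirical distribution functions of the same law. In classification, it is the total variation between two empirical measures of the uniform law on $p$ points. In both cases, bounding variances gives $\mathbb EE_0\le\omega\tau$.

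Similarly, $\hat S\le\zeta+\frac{3b}4\sum_a|\sum_wM_{(a,w)}|$, so
$$\theta\,\mathbb E\hat S\le\theta\zeta+\tfrac34\theta b\tau\sqrt K\le\theta\zeta+b\tau\sqrt n/64.$$

Let $Y=\max_\sigma\big(\mathrm{err}_T(f_\sigma)-\hat W(f_\sigma)-\theta\hat S\big)$. Combining these estimates with (11) and (12),
$$\mathbb EY\ge b\tau\sqrt n/64-\omega\tau-(2+\theta)\zeta.$$
Since $3+3b\theta/2\le4\omega$, replacing one observation changes $Y$ by at most $4\omega/N_s$ or $4\omega/N_t$. Thus $Y\ge\mathbb EY-4\omega\tau$ with probability at least $1-e^{-2}$. As $\omega\le b\sqrt n/1024$, the claimed inequality follows for small $\zeta$.

**Kernel representation.** In regression, let $f_\pm$ be the two hypotheses with constant signs. They satisfy $|f_\pm-f^*|\le b/\nu$. With orthonormal vectors $e_0,e_{B,\pm}$, define for $x\in B$
$$\Phi(x)=f^*(x)e_0+\frac\nu b\sum_\pm\big(f_\pm(x)-f^*(x)\big)e_{B,\pm},\qquad\mathbf w_\sigma=e_0+\frac b\nu\sum_Be_{B,\sigma_B}.$$
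Then $f^*=\langle e_0,\Phi\rangle$, $f_\sigma=\langle\mathbf w_\sigma,\Phi\rangle$ and $\|\Phi\|^2\le3$. Since $\nu\ge2^{-22}/(\tau\sqrt n)$, the additional hypothesis gives
$$\|\mathbf w_\sigma\|^2=1+nb^2/\nu^2\le1+2^{45}b^2n^2/N\le3.\qquad∎$$

### B.4 Conclusion of the lower bounds

For regression, take $p=\lceil48^2(1+\theta)^2\rceil$, so that $b\asymp(1+\theta)^{-2}$. Set
$$n_1=\min(V,c_0N)\ \text{ for finite classes},\qquad n_1=2^{-22}\sqrt N/b\ \text{ for kernel classes}.$$
We claim that $R^*(\theta)\gtrsim b\sqrt{n_1/N}$. If $b^2n_1<2C_0$, this follows from (8).

Otherwise $n_1\ge p$, so $n=p\lfloor n_1/p\rfloor$ lies in $[n_1/2,n_1]$ and $b^2n\ge C_0$. For finite classes, $n\le c_0N$ and $\log(2^n+1)\le n\le V$. For kernel classes, the identity $n_1\cdot b^2n_1=2^{-44}N$ gives $n\le c_0N$. Proposition B.1 applies in both cases and proves the claim.

For finite classes, $b\sqrt{n_1/N}\gtrsim(1+\theta)^{-2}\min\{1,\sqrt{V/N_s}\}$. For kernel classes, $b\sqrt{n_1/N}\asymp(1+\theta)^{-1}N^{-1/4}$. Together with (8) and (10), this proves Theorem 4.1.

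For classification, take $p=\lfloor q/2\rfloor$ and $n=p\lfloor c_0V/p\rfloor$. If $Cq\le V\le N$ and $\theta\le c\sqrt q$ with suitable constants, then $n\asymp V$, $n\le V$, and the hypotheses of Proposition B.1 hold. Hence $R^*(\theta)\gtrsim\sqrt{V/N}$, which proves Theorem 4.2. ∎

## Appendix C. Standard results used in the proofs

**Duality** [10, Theorem 5.10]. For a bounded continuous pseudometric $\rho$ on a Polish space, $W_\rho(P,Q)$ is the maximum of $\int u\,d(Q-P)$ over the functions $u$ that are 1-Lipschitz for $\rho$.

**McDiarmid's inequality** [11]. Suppose that a function $X$ of independent variables changes by at most $c_j$ when the $j$-th variable is replaced. Then each of $\pm(X-\mathbb EX)$ exceeds $t>0$ with probability at most $\exp(-2t^2/\sum_jc_j^2)$.

**Symmetrization and Khintchine's inequality** [11, 12]. For a countable, uniformly bounded class and an i.i.d. sample $z_1,\dots,z_n$ from $P$,
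$$\mathbb E\sup_\psi\ \pm\!\int\psi\,d(\hat P-P)\le\frac2n\mathbb E\sup_\psi\sum_j\varepsilon_j\psi(z_j).$$
The expected supremum of a Rademacher process is at most $\sqrt{\pi/2}$ times that of the corresponding Gaussian process. Also, $\mathbb E|\sum_j\varepsilon_ja_j|\ge|a|/\sqrt2$.

**Gaussian inequalities** [12, Chapter 7]. If finite centered Gaussian families satisfy $\mathbb E(X_t-X_{t'})^2\le\mathbb E(Y_t-Y_{t'})^2$ for all $t,t'$, then $\mathbb E\max X_t\le\mathbb E\max Y_t$ (Sudakov–Fernique). The expected maximum of $m$ centered, jointly Gaussian variables is at most $\sigma\sqrt{2\log m}$ if their variances are at most $\sigma^2$ (maximal inequality). It is at least $c\epsilon\sqrt{\log m}$ if they are $\epsilon$-separated in $L^2$ (Sudakov's minoration).

**Vector contraction** [9]. Let $\psi_j$ be real-valued and $\varphi_j$ be $\mathbb R^m$-valued maps on a countable set, with $|\psi_j(f)-\psi_j(f')|\le|\varphi_j(f)-\varphi_j(f')|$ for all $f,f'$. Then
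$$\mathbb E\sup_f\sum_j\varepsilon_j\psi_j(f)\le\sqrt2\,\mathbb E\sup_f\sum_{j,l}\varepsilon_{jl}\varphi_j(f)_l.$$
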